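# Unstable zeros and the Taylor order set the limit of data-driven global stabilization for systems in normal form

Claude

*Autonomous unpublished manuscript*

**Abstract.** Taylor polynomial methods certify global stability from noisy samples and a bound on the derivatives of order $k+1$ of the unknown dynamics. We determine when this information suffices for any method. The systems considered are in normal form with a known linear part, and their internal dynamics are driven by unknown functions of the output. We identify two obstructions in terms of the unstable zeros. If one of them is present, no scheme can reliably certify global stabilization from finitely many samples, whatever the true plant. Otherwise, one scheme globally stabilizes, with any prescribed confidence, every plant that satisfies the derivative bound and has a stabilizable linearization. Its controller is dynamic, uses high gains, and takes finitely many samples in closed loop. In a four-state example, global stabilization is possible exactly if the ratio of the two unstable zeros is at least $k+1$. On both sides of this threshold, the plants consistent with the data have no common radially unbounded Lyapunov function.

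## 1. Introduction

Finitely many samples describe a nonlinear system only on a bounded set, so a global guarantee must rest on prior knowledge. Often this knowledge is a dictionary of basis functions, as in the polynomial designs of Huang et al. (2025). A bound on the derivatives of order $k+1$ asks for less. It confines the dynamics to a polynomial sector around their Taylor polynomial (TP) of order $k$, whose coefficients can be inferred from data. Guo et al. (2022) obtain local stabilizers in this way. Martin et al. (2023a) treat Gaussian noise, include structural prior knowledge, and give a sum-of-squares condition for global stabilization. Related methods are surveyed by Martin et al. (2023b).

These conditions are only sufficient, and they require one Lyapunov function for the whole sector. When such a condition is infeasible, it remains unclear whether the method is conservative or the derivative bound is too weak.

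Several lines of research address related limits. Wei (1990) and Sepulchre et al. (1997) characterize single-input structures that permit quadratic or recursive stabilization. Jia et al. (2021) decide whether all linear systems with a given pattern are controllable. For known cascades, Braslavsky and Middleton (1996) and Sepulchre et al. (2002) show that the location of unstable zeros matters. Xie and Guo (2000) and Liu (2026) establish limits of adaptive feedback for scalar systems in discrete time. To our knowledge, no exact limit is known for underactuated continuous-time systems under a bound on higher derivatives.

We provide such a limit for systems in normal form with a known linear part. The number of inputs, the relative degree, and the number of nonlinearities are arbitrary. The main restriction is that the nonlinearities in the internal dynamics depend only on the output. The first contribution is a lower bound: in the presence of an obstruction, every admissible plant can be modified outside the range of the data so that no input stabilizes it. The second is a matching construction in the absence of obstructions. It uses the data model of Martin et al. (2023a), but replaces their static feedback by a dynamic controller that samples online.

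The resulting criterion depends on the Taylor order, and it is not captured by the linear plants in the class or by common Lyapunov functions. Our proofs build on the support function test of Schmitendorf and Barmish (1980), and on the observation of Brammer (1972) that oscillatory modes can be steered by one-sided inputs. Those results concern a given set of inputs. Here, the set is the unknown and generally unbounded range of a nonlinearity, and the new step is to determine its worst case exactly.

Sections 2 and 3 fix the notation and the problem. Section 4 defines the obstructions, Section 5 proves the lower bound, and Section 6 constructs the controller. Section 7 presents two examples.

## 2. Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $Df$ for a Jacobian, and $\partial^\beta$ for the partial derivative with multi-index $\beta$ of order $|\beta|$. Transposition does not conjugate complex vectors. The symbols $c,c'$ denote positive constants that may change between occurrences, and $\min\emptyset=\infty$. For $\mu\ge0$ and $\nu>0$,

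$$\sup_{a\ge0}\,(\mu a-\nu a^{k+1})=c_k\,\mu^{1+1/k}\nu^{-1/k},\tag{1}$$

where $c_k>0$ depends only on $k$.

## 3. Problem formulation

We consider the system

$$\begin{aligned}\dot\eta&=H\eta+g(y),\qquad g(y)=Ly+\sum_{i=1}^N E_i\phi_i(C_iy),\\ \dot\xi_l&=\xi_{l+1}+\psi_l(\eta,\xi_1,\dots,\xi_l),\qquad l=1,\dots,r,\end{aligned}\tag{2}$$

with $\eta\in\mathbb R^n$, $\xi_l\in\mathbb R^m$, output $y=\xi_1$, and input $u=\xi_{r+1}$. We abbreviate it by $\dot x=f(x)+Bu$ with $x=(\eta,\xi_1,\dots,\xi_r)\in\mathbb R^{n_x}$.

The matrices $H,L,E_i,C_i$ are known, whereas the vector-valued functions $\phi_i,\psi_l$ are unknown. The matrices $E_i$ and $C_i$ specify where a nonlinearity enters and on which variables it depends. For instance, a square linear system of uniform relative degree that is perturbed by functions of its output takes the form (2) in suitable linear coordinates (Isidori, 1995). The eigenvalues of $H$ are then its invariant zeros.

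**Assumption 1.** The functions $\phi_i,\psi_l$ vanish at zero and are $k+1$ times continuously differentiable, where $k\ge1$. For each component, the supremum of the magnitude of each partial derivative of order $k+1$ is strictly less than a known $M$.

We call such plants *admissible*. This is the derivative bound of Martin et al. (2023a), with one common constant and an arbitrarily small slack.

**Assumption 2.** The $j$-th sample is $\dot{\tilde x}_j=f(\tilde x_j)+B\tilde u_j+\tilde d_j$, where $\tilde x_j,\tilde u_j$ are known and the $\tilde d_j\sim\mathcal N(0,\sigma^2I)$ are independent with known $\sigma$.

A *scheme* takes offline samples at states and inputs that it may choose adaptively. After finitely many samples, it may stop and return a causal controller. The controller measures $x(t)$ and may take further samples along the closed-loop trajectory. Fix a confidence $\delta\in(1/2,1)$.

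**Definition 3.** A scheme is *sound* if, for every admissible plant and every initial state, the following event has probability at most $1-\delta$: a controller is returned, but the closed-loop solution fails to exist for all $t\ge0$ or fails to converge to zero.

A scheme that never returns a controller is sound. We ask whether a sound scheme can return one with probability at least $\delta$.

## 4. Obstructions to global stabilization

For $q\in\mathbb R^n$, let $q(t)=e^{-H^Tt}q$. Every solution of (2) satisfies

$$q(T)^T\eta(T)=q^T\eta(0)+\int_0^Tq(t)^Tg(y(t))\,\mathrm dt.\tag{3}$$

The influence that $y$ retains in direction $q$ against remainders of order $k+1$ is measured by

$$h(q)=\sup_{y\in\mathbb R^m}\Big\{q^TLy-\sum_{i=1}^N|E_i^Tq|\,|C_iy|^{k+1}\Big\}\in[0,\infty].$$

Rescaling $y$ shows that, for all $\nu>0$,

$$\sup_{y}\Big\{-q^TLy-\nu\sum_{i=1}^N|E_i^Tq|\,|C_iy|^{k+1}\Big\}=\nu^{-1/k}h(q).\tag{4}$$

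Let $\mathcal S$ be the set of positive real eigenvalues of $H$, and let $\mathcal U_+$ be the sum of the corresponding generalized eigenspaces of $H^T$.

**Definition 4.** System (2) has an *obstruction* if at least one of the following conditions holds.

- **(O1)** Some nonzero $q\in\mathcal U_+$ satisfies $\int_0^\infty h(q(t))\,\mathrm dt<\infty$.
- **(O2)** There are a non-real $s$ with $\operatorname{Re}s>0$, a nonzero $w\in\mathbb C^n$, and real matrices $\Delta_i$ such that $H^Tw=sw$ and $w^T(L+\sum_iE_i\Delta_iC_i)=0$.

Both conditions involve only the known matrices and $k$. For a simple eigenvalue, (O2) is a linear system of equations in the $\Delta_i$. To test (O1), define for $\alpha\in[0,\infty]^N$ and $s\in\mathcal S$

$$\begin{aligned}\mathcal Q_s(\alpha)&=\Big\{q:\ H^Tq=sq,\ \ L^Tq\in\sum_{i:\,\alpha_i<(k+1)s}\operatorname{im}C_i^T\Big\},\\ \Phi_i(\alpha)&=\min\{s\in\mathcal S:\ E_i^T\mathcal Q_s(\alpha)\ne\{0\}\}.\end{aligned}$$

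**Proposition 5.** Let the eigenvalues in $\mathcal S$ be semisimple. Starting from $\alpha=0$, the iteration $\alpha\leftarrow\Phi(\alpha)$ reaches a fixed point $\alpha^*$ within $n+1$ steps. Condition (O1) holds if and only if $\mathcal Q_s(\alpha^*)\ne\{0\}$ for some $s\in\mathcal S$.

*Proof.* Decompose $q\in\mathcal U_+$ as $\sum_sq_s$ with $H^Tq_s=sq_s$, and put $\alpha_i(q)=\min\{s:E_i^Tq_s\ne0\}$. For large $t$, $|E_i^Tq(t)|$ lies between two positive multiples of $e^{-\alpha_i(q)t}$. We claim that $h(q(t))$ is integrable on some interval $[t_0,\infty)$ if and only if

$$q_s\in\mathcal Q_s(\alpha(q))\quad\text{for all }s\in\mathcal S.\tag{5}$$

If (5) holds, then $|q(t)^TLy|\le c\sum e^{-st}|C_iy|$, where the sum runs over the pairs $(s,i)$ with $\alpha_i(q)<(k+1)s$. By (1), for large $t$,

$$h(q(t))\le c\sum e^{-((k+1)s-\alpha_i(q))t/k},$$

which is integrable.

If (5) fails at $s$, there is a $y_0$ with $q_s^TLy_0\ne0$ and with $C_iy_0=0$ whenever $\alpha_i(q)<(k+1)s$. Then $|q(t)^TLy_0|\ge ce^{-st}$ for large $t$. The choice $y=\pm\epsilon e^{st}y_0$ gives $h(q(t))\ge c\epsilon-c'\epsilon^{k+1}$, which is a positive constant for small $\epsilon$. This proves the claim. Since $q$ can be replaced by $q(t_0)$, (O1) holds exactly if (5) has a nonzero solution.

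The map $\Phi$ is monotone. Hence, the iterates increase and the subspaces decrease. Their total dimension is at most $n$, which bounds the number of steps.

If $q$ solves (5), then $\Phi(\alpha(q))\le\alpha(q)$. Induction gives $\alpha^*\le\alpha(q)$, and thus $q_s\in\mathcal Q_s(\alpha^*)$. Conversely, choose each $q_s\in\mathcal Q_s(\alpha^*)$ outside those of the subspaces $\{0\}$ and $\mathcal Q_s(\alpha^*)\cap\ker E_i^T$ that are proper. Then $\alpha(q)=\Phi(\alpha^*)=\alpha^*$, so $q$ solves (5). □

## 5. A lower bound for arbitrary schemes

We first show that the behavior of an admissible function at infinity can be prescribed without changing it on a given ball. The tool is the usual logarithmic cutoff.

**Lemma 6.** Let $\phi$ satisfy Assumption 1 and let $\rho>0$. There is a function $\tilde\phi$ that satisfies Assumption 1, equals $\phi$ for $|a|\le\rho$, and outside some ball equals

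(a) $\Delta a$, for any given matrix $\Delta$, or

(b) $\gamma v|a|^{k+1}$, for any given vector $v$ and any sufficiently small $\gamma>0$.

*Proof.* We may assume $\rho\ge1$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,0]$, and zero on $[1,\infty)$. For $\kappa\ge1$, set $\chi_\kappa(a)=\chi(\kappa^{-1}\log(|a|/\rho))$ and $\chi_\kappa(0)=1$. Then $|\partial^\beta\chi_\kappa(a)|\le c\kappa^{-1}|a|^{-|\beta|}$ for $1\le|\beta|\le k+1$.

By Taylor's theorem, $\vartheta(a)=\phi(a)-\Delta a$ satisfies $|\partial^\beta\vartheta(a)|\le c|a|^{k+1-|\beta|}$ for $|a|\ge1$ and $|\beta|\le k+1$. For $\tilde\phi=\Delta a+\chi_\kappa\vartheta$ and $|\beta|=k+1$, the product rule therefore gives

$$|\partial^\beta\tilde\phi-\chi_\kappa\partial^\beta\phi|\le c/\kappa.$$

A large $\kappa$ proves (a). For (b), take $\Delta=0$ and add $\gamma(1-\chi_\kappa)v|a|^{k+1}$, whose derivatives of order $k+1$ are bounded by $c\gamma$. □

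**Theorem 7.** Suppose that (2) has an obstruction. For every admissible plant and every $\rho>0$, there is a second admissible plant with the following properties.

(i) The two plants coincide for $|x|\le\rho$.

(ii) There is an open half-space of initial states from which every solution of the second plant on $[0,\infty)$ diverges exponentially, for every input.

Consequently, under Assumption 2, a sound scheme returns a controller with probability at most $1-\delta$ on every admissible plant.

*Proof.* We modify the $\phi_i$ by Lemma 6, on radii large enough for (i), and denote the resulting map by $\tilde g$. The aim is to find $q\ne0$ and an integrable function $b\ge0$ such that $q(t)$ decays exponentially and

$$q(t)^T\tilde g(y)\ge-b(t)\quad\text{for all }t\ge0,\ y\in\mathbb R^m.\tag{6}$$

Under (O1), $E_i^Tq(t)$ is a finite sum of vector multiples of $t^je^{-st}$ with real $s$. Thus, it vanishes identically or its direction converges to a unit vector $v_i$. In the first case, take any $v_i$. After replacing $q$ by $q(t_0)$ for a large $t_0$, we have

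$$v_i^TE_i^Tq(t)\ge\tfrac12|E_i^Tq(t)|\quad\text{for all }i\text{ and }t\ge0.$$

Apply Lemma 6(b) with these vectors and a common $\gamma$. Since $\tilde\phi_i(a)-\gamma v_i|a|^{k+1}$ is bounded, (4) yields (6) with $b(t)=(2/\gamma)^{1/k}h(q(t))+c|q(t)|$.

Under (O2), apply Lemma 6(a) with the matrices $\Delta_i$. Then $w^T\tilde g$ is bounded. The vector $q=\operatorname{Re}w$ is nonzero because $s$ is not real, and $q(t)=\operatorname{Re}(e^{-st}w)$. Hence, (6) holds with $b(t)=ce^{-t\operatorname{Re}s}$.

In both cases, (3) gives

$$|q(T)|\,|\eta(T)|\ge q^T\eta(0)-\int_0^\infty b(t)\,\mathrm dt.$$

This proves (ii) on the half-space where the right-hand side is positive.

Finally, consider the event that a scheme returns a controller after sampling only in $|x|\le\rho$. By (i), this event has the same probability for both plants. By (ii) and soundness, that probability is at most $1-\delta$. Letting $\rho\to\infty$ completes the proof. □

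Theorem 7 holds for arbitrarily small $M$, and also for exact data. It covers every method based on Assumption 1, including designs with several TPs and adaptive controllers.

## 6. Data-driven controller design without obstructions

We now show that Theorem 7 is sharp. First, we prove that the internal state of every admissible plant with a stabilizable linearization can be steered through $y$. We then construct a controller that learns a suitable output signal while $\eta$ hardly moves.

### 6.1 Steering the internal state

A *plan* is a pair $(T,y^d)$, where $T$ is a positive integer and $y^d:[0,T]\to\mathbb R^m$ is a polynomial with rational coefficients. There are countably many plans.

**Lemma 8.** Suppose that (2) has no obstruction, and consider an admissible plant for which $(Df(0),B)$ is stabilizable. For all $\eta_0$ and $\epsilon>0$, there is a plan such that the solution of $\dot\eta=H\eta+g(y^d)$, $\eta(0)=\eta_0$, satisfies $|\eta(T)|<\epsilon$.

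*Proof.* Let $\mathcal U$ be the real spectral subspace of $H^T$ for the eigenvalues with nonnegative real part. Define

$$h_g(q)=\sup_y\{-q^Tg(y)\},\qquad\mathcal K=\Big\{q\in\mathcal U:\int_0^\infty h_g(q(t))\,\mathrm dt<\infty\Big\}.$$

The function $h_g$ is nonnegative and sublinear. Hence, $\mathcal K$ is a convex cone, and it is invariant under $q\mapsto q(\tau)$ for $\tau\ge0$. The first three steps show that $\mathcal K=\{0\}$.

*Step 1: modes on the imaginary axis.* Let $G=Dg(0)$. By the Hautus test, $(H,G)$ is stabilizable, because an uncontrollable left eigenvector of $(H,G)$ extends by zeros to one of $(Df(0),B)$.

We have $|g(y)-Gy|\le c|y|^2$ for $|y|\le1$. For $q\ne0$, the choice $y=-\theta G^Tq/|q|$ with a small fixed $\theta>0$ therefore gives $h_g(q)\ge\theta|G^Tq|^2/(2|q|)$.

By stabilizability, $G^Tq(t)$ does not vanish identically on $[0,1]$ for any nonzero $q\in\mathcal U$. Homogeneity and compactness yield $\int_0^1h_g(q(t))\,\mathrm dt\ge c|q|$ on $\mathcal U$. Thus, $\sum_{j\ge0}|q(j)|<\infty$ for $q\in\mathcal K$. Such a $q$ has components only for eigenvalues with positive real part.

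*Step 2: real modes.* Assumption 1 implies $|\phi_i(a)|\le\nu(1+|a|^{k+1})$ for some $\nu>0$. By (4),

$$h_g(q)\ge\nu^{-1/k}h(q)-c|q|.$$

Since (O1) fails, it follows that $\mathcal K\cap\mathcal U_+=\{0\}$.

*Step 3: oscillatory modes.* Let

$$\Pi=\prod\Big(I+e^{\lambda\pi/\omega}e^{-H^T\pi/\omega}\Big)^n,$$

where the product runs over the eigenvalues $\lambda+\mathrm i\omega$ of $H$ with $\omega>0$. Each factor vanishes on the generalized eigenspaces of $\lambda\pm\mathrm i\omega$ and is invertible on those of the real eigenvalues. Moreover, $\Pi-I$ is a nonnegative combination of matrices $e^{-H^T\tau}$ with $\tau>0$. Hence, both $\Pi$ and $\Pi-I$ map $\mathcal K$ into itself.

Steps 1 and 2 give $\Pi\mathcal K\subseteq\mathcal K\cap\mathcal U_+=\{0\}$. Therefore, $-q=(\Pi-I)q\in\mathcal K$ for all $q\in\mathcal K$. So $\mathcal K$ is an $H^T$-invariant subspace on which $H^T$ has no real eigenvalue.

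Suppose $\mathcal K\ne\{0\}$. Then it contains $\pm\operatorname{Re}w$ for some $w\ne0$ with $H^Tw=sw$, $s\notin\mathbb R$, and $\operatorname{Re}s>0$. Both values $h_g(\pm\operatorname{Re}(e^{-st}w))$ are finite for almost all $t$. Two such times with linearly independent vectors show that $w^Tg$ is bounded.

Let $Y\sim\mathcal N(0,R^2I)$ and $\Delta_i^R=\mathbb E[D\phi_i(C_iY)]$. Integration by parts gives

$$w^T\Big(L+\sum_iE_i\Delta_i^RC_i\Big)=R^{-2}\,\mathbb E\big[w^Tg(Y)Y^T\big]\to0\quad\text{as }R\to\infty.$$

The vectors $w^T(L+\sum_iE_i\Delta_iC_i)$ with real $\Delta_i$ form a real affine subspace of finite dimension. It is closed and hence contains zero. This is (O2), a contradiction.

*Step 4: construction of the plan.* Consider the vectors $-\int_0^Te^{-Ht}v(t)\,\mathrm dt$, where $T>0$ and $v$ is a step function with values in the convex hull of $g(\mathbb R^m)$. Their orthogonal projections onto $\mathcal U$ form a convex set $\mathcal C$, because $v$ can be extended by $g(0)=0$.

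If $\mathcal C\ne\mathcal U$, there are a nonzero $q\in\mathcal U$ and a constant $c$ with $q^T\zeta\le c$ for all $\zeta\in\mathcal C$. Choosing maximizers on fine partitions of $[0,T]$ gives

$$\int_0^T\max_{|y|\le\rho}\{-q(t)^Tg(y)\}\,\mathrm dt\le c\quad\text{for all }T,\rho>0.$$

Monotone convergence yields $q\in\mathcal K$, which is impossible. Thus, $\mathcal C=\mathcal U$.

Consequently, some $v$ places $\eta_0+\int_0^Te^{-Ht}v\,\mathrm dt$ in $\mathcal U^\perp$, the stable subspace of $H$. After extending $v$ by zero up to a large integer $T$, the solution of $\dot\eta=H\eta+v$ satisfies $|\eta(T)|<\epsilon$.

Each value of $v$ is a finite convex combination of values of $g$. Fast periodic switching between them gives step functions $y$ for which $g(y)$ converges weakly to $v$. One of these therefore achieves $|\eta(T)|<\epsilon$ as well. It is an almost everywhere limit of uniformly bounded polynomials with rational coefficients, and dominated convergence completes the proof. □

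### 6.2 Local inference and fast tracking

The offline data are needed only near the origin. The following lemma is a standard use of the TP representation; compare Guo et al. (2022).

**Lemma 9.** Under Assumptions 1 and 2, there is a procedure that samples in any prescribed ball around the origin and has the following properties with probability at least $(1+\delta)/2$. It stops if and only if $(Df(0),B)$ is stabilizable. If it stops, it provides

(i) valid bounds on $|f|$ and $|Df|$ on every ball, and

(ii) a gain $K$ and an ellipsoid $\mathcal E$ centered at the origin such that, under $u=Kx$, the set $\mathcal E$ is invariant and the origin is exponentially stable on it.

*Proof.* In round $j\ge1$, sample on the grid $\theta_j\{0,\dots,k\}^{n_x}$, where the $\theta_j>0$ are small and tend to zero. Repeat the samples so often that all averaged noise vectors have norm at most $\theta_j^{k+1}$, except with probability $(1-\delta)2^{-j-1}$. These probabilities sum to $(1-\delta)/2$. We argue outside the exceptional events.

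The grid determines polynomials of degree at most $k$. Hence, a least-squares fit recovers the Taylor coefficient with index $\beta$ up to an error $c\theta_j^{k+1-|\beta|}$, with known $c$. In particular, it gives $\hat A_j$ with $|\hat A_j-Df(0)|\le\epsilon_j$, where $\epsilon_j\to0$ is known.

Stop when there are $P\succ0$ and $K$ with

$$(\hat A_j+BK)^TP+P(\hat A_j+BK)+2\epsilon_j|P|I\prec0.$$

This eventually happens if and only if $(Df(0),B)$ is stabilizable. The coefficient bounds and Assumption 1 give (i). They also give a known $c$ with $|f(x)-Df(0)x|\le c|x|^2$ for $|x|\le1$. Thus, a sufficiently small sublevel set of $x^TPx$ satisfies (ii). □

Next, we use nested high-gain errors, as in Bechlioulis and Rovithakis (2014). Write $z_l=(\eta,\xi_1,\dots,\xi_{l-1})$.

**Lemma 10.** Let bounds as in Lemma 9(i), an initial state, $l\in\{1,\dots,r\}$, and $\tau>0$ be given. For each of the following tasks, a time-varying feedback can be determined from this information.

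(a) Given $R>0$ and a continuously differentiable reference $\xi^d$ on $[0,T]$ with $\xi^d(0)=\xi_l(0)$, keep $x$ bounded and $|\xi_l-\xi^d|\le\tau$ as long as $|z_l|\le R$.

(b) Given a target $\bar\xi$, move $\xi_l$ along the segment to $\bar\xi$ with error at most $\tau$, while $z_l$ changes by at most $\tau$.

*Proof.* For (a), set

$$e_l=\xi_l-\xi^d,\qquad e_{j+1}=\xi_{j+1}-\xi_{j+1}(0)+\kappa_je_j\quad(l\le j<r),\qquad u=-\kappa_re_r.$$

All errors start at zero and obey $\dot e_j=-\kappa_je_j+p_j$, where

$$p_j=e_{j+1}+\xi_{j+1}(0)+\psi_j+\kappa_{j-1}\dot e_{j-1}.$$

For $j=l$, the last term is replaced by $-\dot\xi^d$. For $j=r$, the first two terms are omitted.

While $|z_l|\le R$ and all $|e_j|\le\tau$, the triangular structure gives known bounds $|p_j|\le\bar p_j$ that involve only the gains $\kappa_l,\dots,\kappa_{j-1}$. Choose successively $\kappa_j>\bar p_j/\tau$. Then $|e_j|\le\bar p_j/\kappa_j<\tau$, so no error reaches $\tau$.

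For (b), apply (a) to the segment traversed in time $T$, with $R=|z_l(0)|+\tau$. The derivative $\dot z_l$ depends only on $(z_l,\xi_l)$. It therefore has a known bound that is independent of $T$ and of the gains, and a small $T$ suffices. □

### 6.3 Global stabilization

**Theorem 11.** Suppose that Assumptions 1 and 2 hold and that (2) has no obstruction. Then there is a sound scheme whose offline samples lie in any prescribed ball around the origin and which has the following property. For every admissible plant with a stabilizable linearization, there is an event of probability at least $\delta$ on which

(i) the scheme returns a dynamic controller that renders the origin locally exponentially stable, and

(ii) from every initial state, the controller takes finitely many online samples and the solution converges to zero.

*Proof.* Run the procedure of Lemma 9. If it stops, choose $\epsilon\in(0,1)$ such that $\mathcal E$ contains the ball of radius $2(r+1)\epsilon$, and fix an enumeration of all plans. If $x(0)\in\mathcal E$, the controller applies $u=Kx$. Otherwise, it performs stages $j=1,2,\dots$, each consisting of a probing phase and a test.

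*Probing.* Let $\Lambda$ be the known Lipschitz constant of $g$ on $|y|\le j+1$. Choose $\theta\in(0,1]$ with $4\Lambda\theta\le1/j$, and a finite $\theta$-net in the ball $|y|\le j$.

By Lemma 10(b) with $l=1$, move $y$ close to each net point in turn. Hold it within distance $\theta$ of that point for a short time, using the same lemma with the current output as target, and sample during this time. Choose the tolerances so that $\eta$ changes by at most $2^{-j}$ during the whole stage.

Each sample yields $\dot{\tilde\eta}-H\tilde\eta=g(\tilde y)+\text{noise}$. Take so many samples that all averaged noise vectors have norm at most $1/(2j)$, except with probability $(1-\delta)2^{-j-1}$. Let $\hat g_j(y)$ be the average obtained at a nearest net point. Outside the exceptional event,

$$|\hat g_j(y)-g(y)|\le1/j\quad\text{for }|y|\le j.\tag{7}$$

The numbers of samples do not depend on $x(0)$, and hence neither do the exceptional events. Including that of Lemma 9, their total probability is at most $1-\delta$. We argue on the complement from now on.

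*Test.* Let $\eta^{(j)}$ be the internal state after the probing phase. Among the first $j$ plans, accept the first one with $\max_t|y^d(t)|\le j$ and

$$\Big|e^{HT}\eta^{(j)}+\int_0^Te^{H(T-t)}\hat g_j(y^d(t))\,\mathrm dt\Big|+\frac{Te^{|H|T}}{j}\le\epsilon.\tag{8}$$

If there is none, continue with the next stage.

Some stage accepts a plan. Otherwise, $\eta^{(j)}$ converges to a point $\eta^{(\infty)}$. The linearization is stabilizable because the offline procedure stopped. Lemma 8 therefore provides a plan whose terminal state from $\eta^{(\infty)}$ has norm less than $\epsilon$. By (7), the left-hand side of (8) for this plan converges to that norm, a contradiction.

*Execution.* By (7) and (8), the accepted plan steers the true internal dynamics from $\eta^{(j)}$ to $|\eta(T)|\le\epsilon$. A bound $R_0$ on this nominal trajectory is known.

By Lemma 10(b), bring $y$ to within $\tau$ of $y^d(0)$. Then track $y^d$, shifted by the remaining constant offset, using Lemma 10(a) with $R=R_0+1$. For $\tau\le1/2$, the internal state deviates from the nominal trajectory by at most $e^{|H|T}(1+2\Lambda T)\tau$. Choose $\tau$ so that this is less than $\epsilon$. Then $|\eta|$ stays below $R$, and $|\eta|\le2\epsilon$ at the end of the plan.

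Finally, apply Lemma 10(b) for $l=1,\dots,r$ in this order, with target zero and tolerance $\epsilon$. After step $l$, we have $|(\eta,\xi_1,\dots,\xi_l)|\le2(l+1)\epsilon$. Hence, the state reaches $\mathcal E$, and the controller switches to $u=Kx$ for all later times.

This proves (i) and (ii). For every admissible plant, a returned controller can fail only on the exceptional events, so the scheme is sound. □

The search through a countable family is in the spirit of the universal regulators of Mårtensson (1985). The controller requires exact state measurements, unrestricted inputs, and fast sampling. It shows that the limit of Theorem 7 is attained, but we claim no bound on its gains or on the number of samples.

## 7. Examples

To compare this limit with designs based on a common Lyapunov function, we use the following observation.

**Lemma 12.** Let $q_1,\dots,q_J$ be nonzero real vectors with $q_j^T(L+\sum_iE_i\Delta_{ij}C_i)=0$ for some real matrices $\Delta_{ij}$. Suppose that there is a $c_0>0$ with $q_j^TH\eta\ge c_0\,q_j^T\eta$ whenever $j$ maximizes $q_j^T\eta$. Then, for every admissible plant and every $\rho>0$, there are $J$ admissible plants that coincide with it on $|x|\le\rho$ and have the following property. For every radially unbounded $C^1$ function $V$, there is an $x\ne0$ at which one of these plants satisfies $\dot V\ge0$ for all $u$.

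*Proof.* Lemma 6(a) with the matrices $\Delta_{ij}$ gives a $j$-th plant with $|q_j^Tg|\le c$. Choose $R>c/c_0$. Let $x^\circ$ minimize $V$ on $\{x:\max_jq_j^T\eta\ge R\}$, and let $j$ attain the maximum at $x^\circ$.

Then $x^\circ$ also minimizes $V$ on the half-space $q_j^T\eta\ge R$. Thus, $\nabla V(x^\circ)=\mu(q_j,0)$ with $\mu\ge0$. For the $j$-th plant, $\dot V\ge\mu(c_0R-c)\ge0$ at $x^\circ$, regardless of $u$. □

These plants have the true TP and satisfy the derivative bound. Hence, they belong to the representation of Martin et al. (2023a) whenever it contains the true coefficients. Under the hypotheses of Lemma 12, their global synthesis condition is then infeasible for all data and all polynomial degrees.

### 7.1 Two real zeros

For $0<s_1<s_2$, consider

$$\dot\eta_1=s_1\eta_1+y_2+\phi_1(y_1),\qquad\dot\eta_2=s_2\eta_2+y_1+\phi_2(y_2),\qquad\dot y=u.\tag{9}$$

The rows of $Dg$ are nonzero and $s_1\ne s_2$. Therefore, the Jacobian of every plant (9) forms a controllable pair with $B$ at every state.

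**Corollary 13.** Under Assumptions 1 and 2, fix an admissible plant (9). A sound scheme can return a controller with probability at least $\delta$ if and only if

$$s_2\ge(k+1)s_1.$$

The conclusion of Lemma 12 holds for all $0<s_1<s_2$ and all $k\ge1$.

*Proof.* There are no non-real eigenvalues. If exactly one entry of $q$ is zero, then $h(q(t))=\infty$. If both entries are nonzero, (1) gives

$$h(q(t))=c\,e^{(s_1-(k+1)s_2)t/k}+c'e^{(s_2-(k+1)s_1)t/k}.$$

Thus, (O1) holds exactly if $s_2<(k+1)s_1$, and Theorems 7 and 11 apply. For Lemma 12, use the four vectors $(a,b)\in\{-1,1\}^2$, with $\Delta_1=\Delta_2=-ab$ and $c_0=s_1$. □

For example, let $s_1=1$, $s_2=3$, and $\phi_1=\phi_2=\sin$. This plant is admissible with $M=2$ for every $k$. Knowledge of the bound for $k=1$ or $k=2$ permits global stabilization. Knowledge of the bound for a single $k\ge3$ does not. Hence, raising the Taylor order can destroy the possibility of a global guarantee.

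Near the threshold, large excursions are unavoidable. Let $s_2\ge(k+1)s_1$, and take the plant from Lemma 6(b) with $\phi_i(a)=\gamma|a|^{k+1}$ outside a ball. Consider a solution that converges to zero, with $\eta_1(0)+\eta_2(0)=R$ and $\sup_t|y(t)|\le Y$, where $Y\ge2$. Equations (1) and (3) with $q=(1,1)$ yield

$$R\le c+\int_0^\infty\min\big\{c\,e^{(s_2-(k+1)s_1)t/k},\ Ye^{-s_1t}\big\}\,\mathrm dt.$$

Splitting the integral at $t=k\log Y/(s_2-s_1)$ shows that, for large $R$,

$$Y\ge\begin{cases}c\,R^{(s_2-s_1)/(s_2-(k+1)s_1)},&s_2>(k+1)s_1,\\ e^{cR},&s_2=(k+1)s_1.\end{cases}$$

These bounds hold even for a controller that knows the plant.

### 7.2 A complex pair of zeros

For $\lambda,\omega>0$, consider the single-input system

$$\dot\eta=\begin{bmatrix}\lambda&-\omega\\\omega&\lambda\end{bmatrix}\eta+\begin{bmatrix}y\\\phi(y)\end{bmatrix},\qquad\dot y=u.$$

Here, $\mathcal U_+=\{0\}$. The eigenvectors $w=(1,\pm\mathrm i)$ of $H^T$ give $w^T(L+E_1\Delta)=1\pm\mathrm i\Delta\ne0$ for every real $\Delta$. Thus, there is no obstruction and all linearizations are controllable. Theorem 11 applies for every $k$, however unstable the zeros are.

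Nevertheless, Lemma 12 applies as well. Take finitely many unit vectors $q_j=(a_j,b_j)$ with $b_j\ne0$ such that every unit vector is within $\lambda/(2|H|)$ of one of them, and set $\Delta_{1j}=-a_j/b_j$. A maximizing index then satisfies $q_j^TH\eta\ge\lambda|\eta|/2$, so $c_0=\lambda/2$ works. The gap between common Lyapunov functions and the true limit therefore already occurs with three states and one scalar nonlinearity.

## 8. Conclusion

For systems in the normal form (2) with a known linear part, we characterized when a bound on the derivatives of order $k+1$ permits certified global stabilization from finitely many noisy samples. An obstruction rules this out for every admissible plant and every scheme. Without an obstruction, a dynamic controller succeeds whenever the linearization is stabilizable. The examples show that the limit depends on the Taylor order and lies strictly beyond the reach of common radially unbounded Lyapunov functions.

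We have not determined whether a static feedback computed from offline data alone can attain the same limit. Internal dynamics with unknown nonlinearities in $\eta$ also remain open.
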